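# From Formulas to Tables: Satisfiability of Pairwise Sobol' Indices Is NEXP-Complete for a Biased Binary Outcome

Claude

*Autonomous unpublished manuscript*

## Abstract

At the counterfactual layer of Pearl's Causal Hierarchy, satisfiability of linear formulas with summation is NEXP-complete. We ask how much of the language can be removed before this lower bound fails. We keep $N$ binary treatments, one binary outcome, and a table of $O(N^2)$ numbers: the mean outcome under a uniformly random intervention, and the total Sobol' index of every treatment and every pair of treatments. Is there a structural causal model with these statistics?

We prove that this question is NEXP-complete for every fixed rational mean in $(0,1)$ other than $1/2$. It remains NEXP-hard if an error of $N^{-c}$ is tolerated in each entry, for any fixed $c>0$. Both the pairs and the bias are needed: without the pairs the problem is in P, and with mean $1/2$ or no prescribed mean it is in NP. The proof also shows that deciding the validity of a linear inequality among these statistics is coNEXP-complete.

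## 1 Introduction

Pearl's Causal Hierarchy (PCH) separates statements about observations, interventions, and counterfactuals. Dörfler, van der Zander, Bläser, and Liśkiewicz (2025) showed that this separation has a computational counterpart. For linear languages with a summation operator, satisfiability is complete for $\mathsf{NP}^{\mathsf{PP}}$, PSPACE, and NEXP at the three layers. Their counterfactual reduction places an arbitrary logical formula inside a probability and compares many mechanisms, in worlds that differ on many variables. They also show that such freedom can matter: at the observational layer, forbidding negation inside events lowers the complexity to NP.

Counterfactual statements in applications are usually much plainer. Consider binary treatments $X_1,\dots,X_N$ and a binary outcome $Y$. A sensitivity analysis reports the numbers

$$
\mu=2^{-N}\sum_{\mathbf x}\mathbb P([\mathbf x]Y{=}1),\qquad
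\tau_S=2^{-N-|S|}\sum_{\mathbf x}\sum_{\mathbf x'_S}\mathbb P\big([\mathbf x]Y{=}1\wedge[\mathbf x_{-S},\mathbf x'_S]Y{=}0\big). \tag{1}
$$

For example, $\mu$ may be the probability that a patient recovers under a random combination of drugs. Then $\tau_S$ is the probability that the patient recovers, but would not have recovered had the drugs in $S$ been drawn afresh. This is the unnormalized *total Sobol' index* of $S$ (Sobol', 1993; Jansen, 1999), averaged over the population. See Gao and Zhao (2024) for its counterfactual reading.

A *table* lists rational values for $\mu$, all $\tau_i$, and all $\tau_{ij}$. After clearing denominators, it is a conjunction of equations in the linear counterfactual language with summation. Each event in (1) mentions one outcome and contains no negation. It involves at most two worlds, which differ on at most two treatments. The terms are determined by $N$, so a reduction can choose only the numbers.

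**Related Work.** Without summation, linear satisfiability is NP-complete at all layers (Fagin et al., 1990; Mossé et al., 2024). Van der Zander et al. (2023) began the study of summation. The classification of Dörfler et al. was extended to prescribed graphs and small models by Bläser et al. (2025), and Ganian et al. (2025) study parameterized fragments. In all these works the terms are part of the input.

Fixed lists of statistics have been studied at the two lower layers, under other names. Consistency of one- and two-variable marginals is membership in the correlation polytope, which is NP-complete (Pitowsky, 1991). Consistency of a mean with the main effects of $N$ treatments is membership in the polytope of Chow parameters, which is #P-hard under Turing reductions (Gopalan et al., 2015). For the statistics (1), we know of no earlier lower bound beyond the NP-hardness inherited from the correlation polytope.

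Our proof uses the embedding of graphs into Cayley graphs by Sidon-type sets (Babai and Sós, 1985). Codenotti et al. (1998) and Godsil and Rooney (2017) used it to show that the clique number of an explicitly given Cayley graph is NP-hard to compute. We also use secret sharing in the manner of zero-knowledge PCPs and private circuits (Kilian et al., 1997; Ishai et al., 2003).

**Our Contribution.** We show that the whole NEXP lower bound survives the restriction to tables.

- For every fixed rational mean in $(0,1)\setminus\{1/2\}$, satisfiability of tables is NEXP-complete. Hardness holds with unary entries and with error $N^{-c}$ (Theorem 7).
- Validity of a single linear inequality among $\mu,\tau_i,\tau_{ij}$ is coNEXP-complete. Unconditionally, every proof system needs exponentially long proofs for some valid inequalities (Corollary 8).
- The restriction cannot be pushed further by dropping the pairs or the bias (Proposition 9).

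| Prescribed indices | Mean $1/2$ or not prescribed | Any other fixed rational mean in $(0,1)$ |
|---|---|---|
| all $\tau_i$ | in P | in P |
| all $\tau_i$ and $\tau_{ij}$ | NP-complete | **NEXP-complete** |

*Table 1: Satisfiability for a binary outcome. The NP-hardness follows from Pitowsky (1991).*

The obstacle is symmetry. The statistics (1) do not change when the two values of a treatment are exchanged. They therefore cannot refer to a particular intervention, and they compare only interventions at Hamming distance at most two. Our main new step is a rigidity lemma (Lemma 4), which shows that such constraints can force a single Boolean function to contain an addressable memory.

**Structure of the Paper.** Section 2 fixes notation. Section 3 proves the lower bound, and Section 4 treats the easier cases. The proof of Lemma 2 is outlined in the main text and given in full in Appendix A.

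## 2 Preliminaries

### 2.1 The Language of Sobol' Indices

In a structural causal model (SCM), each value $\mathbf u$ of the exogenous variables determines a function $f_{\mathbf u}:\mathbb F_2^N\to\{0,1\}$, the value of $Y$ under the intervention $[\mathbf x]$. Every distribution over Boolean functions arises in this way: let $\mathbf u$ be the function itself, and put $Y:=\mathbf u(\mathbf X)$. We therefore identify a model with a random Boolean function $f$.

Write $e_i$ for the unit vectors and $r(d)=\mathbb E_f\mathbb E_x f(x)f(x+d)$, so that $r(0)=\mu$. Let $\hat f(T)=\mathbb E_x f(x)(-1)^{\sum_{i\in T}x_i}$. Definition (1) and Fourier expansion give

$$
\tau_S=\mu-2^{-|S|}\sum_{\operatorname{supp}d\subseteq S}r(d)=\mathbb E_f\sum_{T\cap S\ne\emptyset}\hat f(T)^2. \tag{2}
$$

In particular,

$$
r(e_i)=\mu-2\tau_i,\qquad r(e_i+e_j)=\mu+2\tau_i+2\tau_j-4\tau_{ij}. \tag{3}
$$

Specifying a table is thus the same as specifying $r(d)$ for all $d$ of Hamming weight $|d|\le2$.

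### 2.2 Satisfiability for Tables and the Class NEXP

A table is *satisfiable* if it lists the statistics of some model. It is *$\varepsilon$-satisfiable* if some model matches every entry, including the mean, up to error $\varepsilon$. Our reductions are polynomial-time many-one reductions. We start from the following theorem (Babai et al., 1991; see Arora and Barak, 2009, Chapter 11).

**Fact 1.** *Every language in NEXP has a randomized polynomial-time verifier that makes nonadaptive queries to a proof $\Pi:\{0,1\}^\ell\to\{0,1\}$, with $\ell$ polynomial in the input length. On yes-instances, some proof is always accepted. On no-instances, every proof is rejected with probability at least $1/2$.*

For a graph $\Gamma$ on the treatments, we identify an edge $kl$ with the vector $e_k+e_l$. A set $A\subseteq\mathbb F_2^N$ is *$\Gamma$-free* if no two of its points differ by an edge. Its *density* is $|A|/2^N$.

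## 3 The Complexity of Satisfiability for Second-Order Tables with a Biased Outcome

Throughout this section we fix a language in NEXP. "Polynomial" refers to the length of its input.

### 3.1 Labelings of the Cube

We first allow each point of a cube to carry a large label. A *labeling problem* consists of a dimension $n$, disjoint finite sets of *letters* called *cells*, and symmetric *conflict relations* $K_0,\dots,K_n$ on the letters. The relation $K_0$ is irreflexive and contains all pairs of distinct letters of the same cell. A *state* is a set with one letter from each cell and no $K_0$-conflict.

A *labeling* assigns states $\sigma_x$ to some or all of the *sites* $x\in\mathbb F_2^n$. It is *correct at $x$* if $x$ and its $n$ neighbors are labeled and, for each $i\in[n]$, no letter of $\sigma_x$ is in $K_i$-conflict with a letter of $\sigma_{x+e_i}$.

Our reduction must fill in every entry of a table without knowing a solution. We therefore need solutions whose pair statistics are known in advance.

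**Lemma 2.** *From an instance one can compute in polynomial time a labeling problem, an inverse polynomial $\gamma\in(0,1)$, and rationals $\theta_d(\alpha,\beta)$ for all letters $\alpha,\beta$ and all $d\in\mathbb F_2^n$ with $|d|\le2$. The rationals have a common denominator bounded by a constant, and the following hold.*

1. *For a yes-instance, there is a random labeling, always correct at every site, with $\Pr[\alpha\in\sigma_x,\ \beta\in\sigma_{x+d}]=\theta_d(\alpha,\beta)$ for all $x,d,\alpha,\beta$.*
2. *For a no-instance, every labeling fails to be correct on at least a $\gamma$ fraction of the sites.*

*Proof idea:* A site stores its own coordinates and a run of the verifier. Conflicts between neighbors control the coordinates on which each stored value may depend. Each value is split into three random shares, and the tests are randomized so that two cells reveal nothing about the proof. Appendix A contains the full argument.

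### 3.2 From Labelings to One Binary Outcome

We now represent a state by a subset of a small group $H$, and introduce one treatment for every element of $H$.

Suppose there are $m$ cells and $M$ letters. Fix a constant $h_0\ge4$. Let $h\ge h_0$ be the least even number with $2^{h-1}>(M(h+1))^5$, and put $H=\mathbb F_2^h$ and $b=h+1$. Then $|H|$ is polynomial, and $b\ge5$ is odd.

We choose disjoint *blocks* $Q_\alpha\subseteq H$ of size $b$, one for each letter $\alpha$, with union $Q$, such that:

- **(Q1)** every block is an affine basis of $H$;
- **(Q2)** no 2, 4, or 6 distinct elements of $Q$ sum to zero.

A greedy choice works. Each new point must avoid the affine hull of the earlier points of its block, which has at most $2^{h-1}$ elements. It must also avoid the at most $(Mb)^5$ sums of five earlier points, repetitions allowed.

By (Q2), a nonzero sum $p+q$ with $p,q\in Q$ determines the pair $\{p,q\}$. Write $\alpha(p)$ for the letter whose block contains $p$. For a state $\sigma$ and $0\le i\le n$, put

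$$
B(\sigma)=\bigcup_{\alpha\in\sigma}Q_\alpha,\qquad
D_i=\{0\}\cup\{p+q:\ p,q\in Q,\ (\alpha(p),\alpha(q))\notin K_i\}.
$$

Part (a) below is the clique argument of Godsil and Rooney (2017).

**Fact 3.** *Let $R\subseteq H$.*

*(a) If $|R|\ge5$ and $R+R\subseteq Q+Q$, then $R\subseteq o+Q$ for exactly one $o\in H$.*

*(b) If $R+R\subseteq D_0$, then $|R|\le mb$. In case of equality, $R=o+B(\sigma)$ for a unique $o$ and a unique state $\sigma$.*

*(c) If $(o+B(\sigma))+(o'+B(\sigma'))\subseteq D_i$, then there is no $K_i$-conflict between $\sigma$ and $\sigma'$.*

*Proof.* (a) Translate $R$ so that $0\in R$. Its nonzero elements correspond to at least four distinct pairs from $Q$. Any two of these pairs intersect, since the sum of two disjoint pairs is not in $Q+Q$ by (Q2). Four or more pairwise intersecting pairs have a common element $p$, so $R\subseteq p+Q$. For $o\ne o'$, the sets $o+Q$ and $o'+Q$ share at most two points, which gives uniqueness.

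(b) We may assume $|R|\ge5$. By (a), $R=o+B$ with $B\subseteq Q$. The letters of the elements of $B$ have no $K_0$-conflict, so $B$ meets at most one block per cell. Both claims follow.

(c) Applying (a) to the union of the two sets gives $o=o'$. For $\alpha\in\sigma$ and $\beta\in\sigma'$, choose distinct $p\in Q_\alpha$ and $q\in Q_\beta$. Then $p+q\in D_i$, so $(\alpha,\beta)\notin K_i$. ∎

The treatments are indexed by the disjoint union of $[n]$ and $H$. Thus $N=n+|H|$, and an intervention is a point $\omega=(x,y)\in\mathbb F_2^n\times\mathbb F_2^H$. The symbol $e_0$ denotes the unit vector of the treatment $0\in H$. The graph $\Gamma$ has the edges

$$
vw\quad(v,w\in H,\ v+w\notin D_0)\qquad\text{and}\qquad iv\quad(i\in[n],\ v\in H\setminus D_i).
$$

Let $\pi(y)=\sum_{v\in H}y_v\,v\in H$. A labeling that is correct everywhere gives the set

$$
A_\sigma=\{(x,y):\ \pi(y)\in B(\sigma_x)\}. \tag{4}
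$$

This set is $\Gamma$-free, because $B(\sigma_x)+B(\sigma_x)\subseteq D_0$ and $B(\sigma_x)+B(\sigma_{x+e_i})\subseteq D_i$. Its density is $\mu_0:=mb/|H|$.

For the converse, let $A$ be an arbitrary $\Gamma$-free set. The *view* from a point $\omega$ is

$$
R(\omega)=\{v\in H:\ \omega+e_v\in A\}.
$$

It satisfies $R(\omega)+R(\omega)\subseteq D_0$. Call $\omega$ *full* if $|R(\omega)|=mb$, and *regular* if $\omega+e_v$ is full for every $v\in H$.

Each full point displays a state, but no constraint says directly that different views agree. The next lemma derives this agreement. It is the reason for making the block size odd.

**Lemma 4 (Rigidity).** *If $\omega\in A$ is regular, then there are a unique set $B=B(\sigma)$ and a unique $p\in B$ such that $R(\omega+e_v)=v+p+B$ for all $v\in H$.*

*Proof.* By Fact 3(b), we can write $R(\omega+e_v)=o_v+B_v$ uniquely, with $B_v$ the union of the blocks of a state. Since $\omega\in A$, this view contains $v$. Hence $p_v:=v+o_v$ lies in $B_v$. We first claim:

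$$
\text{if } q\in B_v \text{ and } w=o_v+q,\text{ then } p_w\in\{p_v,q\}\subseteq B_w. \tag{5}
$$

This is trivial if $w=v$. Otherwise, $\omega+e_v+e_w\in A$ shows that $v=o_w+q'$ for some $q'\in B_w$. Then $p_v+q=v+w=p_w+q'$, so $\{p_v,q\}=\{p_w,q'\}$. This proves (5).

Call $v$ *bent* if $p_{o_v+q}=q$ for some $q\in B_v\setminus\{p_v\}$. Our second claim is:

$$
\text{if } v \text{ is bent, then } p_{o_v+q'}=q' \text{ for every } q' \text{ in the block of } p_v. \tag{6}
$$

Let $q$ witness that $v$ is bent and put $w=o_v+q$. Then $p_w=q$ and $o_w=o_v$. The claim is clear for $q'\in\{p_v,q\}$. Any other $q'$ in the block of $p_v$ lies in $B_v$, and it lies in $B_w$ because $p_v\in B_w$. Applying (5) to both $v$ and $w$ gives $p_{o_v+q'}\in\{p_v,q'\}\cap\{q,q'\}=\{q'\}$.

Suppose that every $v$ is bent. Partition $H$ according to $o_v$ and the block of $p_v$. By (6), each class is a translate of a whole block. Then the odd number $b>1$ divides $2^h$, which is impossible.

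So some $v$ is not bent. Put $p=p_v$, take $q\ne p$ in the block of $p$, and let $w=v+p+q=o_v+q$. By (5), $p_w=p$. Moreover, $w$ is not bent: otherwise (6) and $o_w+q=v$ would give $p_v=q$. The steps $p+q$ span $H$ by (Q1), so repeating this argument shows that $p_w=p$ for all $w\in H$.

Finally, suppose $Q_\alpha\subseteq B_v$ for some $v$. By (5), $Q_\alpha\subseteq B_{v+p+q}$ for every $q\in Q_\alpha$. These steps also span $H$, so $Q_\alpha\subseteq B_w$ for all $w$. Hence all the sets $B_v$ coincide. ∎

We call $(p,B)$ the *type* of $\omega$. Following types along short walks recovers a labeling.

**Lemma 5.** *If a $\Gamma$-free set $A$ has density at least $\mu_0-\delta$, then some labeling is correct on all but a $2N^6\delta$ fraction of the sites.*

*Proof.* Views have size at most $mb$ and average size at least $mb-|H|\delta$. So at most an $N\delta$ fraction of all points are not full, and at most an $N^2\delta$ fraction are not regular.

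*One step.* Let $\omega\in A$ be regular of type $(p,B)$. Let $q\in B$, and let $a,a'\in H$ satisfy $a+a'=p+q$. By Lemma 4, $\omega'=\omega+e_a+e_{a'}$ lies in $A$. Also,

$$
R(\omega'+e_{a'})=R(\omega+e_a)=a'+q+B.
$$

Hence, if $\omega'$ is regular, its type is $(q,B)$.

*Periodicity.* Fix $v,w\in H$ and put $\kappa=e_0+e_v+e_w+e_{v+w}$. We show that

$$
\Pr_\omega[\omega\in A,\ \omega+\kappa\notin A]\le N^3\delta. \tag{7}
$$

For each $p\in Q$, use (Q1) to write $v$ as a sum of at most $h$ terms $p+q_k$, with $q_k$ in the block of $p$. Let $a_0=0,a_1,\dots$ be the partial sums. Consider the walk from $\omega$ that, for $k=1,2,\dots$, first adds $e_{a_{k-1}}+e_{a_k}$ and then adds $e_{a_{k-1}+w}+e_{a_k+w}$. The steps telescope, so the walk ends at $\omega+\kappa$.

Suppose that $\omega\in A$ has type $(p,B)$ and that all points of this walk are regular. By the previous paragraph, the walk stays in $A$, with types $(p,B),(q_1,B),(p,B),(q_2,B),\dots$. Each point of each walk is a fixed translate of $\omega$. A union bound over $p$ and the points of its walk bounds the probability in (7) by $|Q|(2h+1)N^2\delta\le N^3\delta$.

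*Decoding.* Call $\omega$ *good* if it is full and, for all $v,w\in H$,

$$
\omega+e_w\in A\ \Longrightarrow\ \omega+e_0+e_v+e_{v+w}\in A.
$$

By (7), at most a $2N^5\delta$ fraction of the points are not good. By averaging, there is a $y$ for which the same bound holds among the points $\omega_x=(x,\ y+|x|e_0)$. If $\omega_x$ is good, label $x$ with the state of $R(\omega_x)$ given by Fact 3(b).

Suppose that $\omega_x$ and $\omega_{x+e_i}=\omega_x+e_i+e_0$ are both good. Take $v\in R(\omega_x)$ and $w\in R(\omega_{x+e_i})$. Then $A$ contains $\omega_x+e_v$. Since $\omega_{x+e_i}$ is good, $A$ also contains $\omega_x+e_i+e_v+e_{v+w}$. These two points differ by $e_i+e_{v+w}$, so $v+w\in D_i$. By Fact 3(c), the two states have no $K_i$-conflict.

Thus the labeling is correct at $x$ whenever $x$ and its neighbors are labeled. Since $n+1\le N$, the lemma follows. ∎

### 3.3 From a Binary Outcome to a Table

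We first obtain hard tables with a small mean, and then move the mean to any prescribed value other than $1/2$.

**Lemma 6.** *From an instance one can compute in polynomial time a table $\mathbf t$ with mean $\mu_0$ and unary entries, and an inverse polynomial $\varepsilon\in(0,1)$. The table is satisfiable for yes-instances and not $\varepsilon$-satisfiable for no-instances.*

*Proof.* We specify $\mathbf t$ through (3). Put $r(0)=\mu_0$, and put $r=0$ on the edges of $\Gamma$. For every other vector $(d,d')\in\mathbb F_2^n\times\mathbb F_2^H$ of weight at most two, put

$$
r(d,d')=\frac1{|H|}\sum_{p,q\in Q:\ p+q=\pi(d')}\theta_d(\alpha(p),\alpha(q)).
$$

All numerators and denominators are polynomially bounded. For a yes-instance, take the random labeling of Lemma 2 and let $f$ be the indicator of the set (4). Since $\pi(y)$ is uniform on $H$, this model has exactly the stated values.

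For a no-instance, put $\delta=\gamma/(3N^6)$. By Lemmas 2 and 5, every $\Gamma$-free set has density below $\mu_0-\delta$. Given any Boolean function, delete from its support each point that differs from another point of the support by an edge. What remains is $\Gamma$-free. Therefore every function, and hence every model, satisfies

$$
\mu-\sum_{d\in E(\Gamma)}r(d)<\mu_0-\delta. \tag{8}
$$

By (3), a model within $\varepsilon$ of $\mathbf t$ has $r(d)\le9\varepsilon$ on each edge. The left side of (8) is then at least $\mu_0-5N^2\varepsilon$. So $\varepsilon=\delta/(5N^2)$ suffices. ∎

**Theorem 7.** *Fix a rational $\mu\in(0,1)$ with $\mu\ne1/2$, and a constant $c>0$. Satisfiability of tables with mean $\mu$ is NEXP-complete. Even for unary entries, it is NEXP-hard to distinguish the satisfiable tables with mean $\mu$ from those that are not $N^{-c}$-satisfiable, where $N$ is the number of treatments.*

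*Proof.* The satisfiable tables form the convex hull of the tables of Boolean functions. By Carathéodory's theorem, it suffices to guess $O(N^2)$ truth tables and solve a linear program. So the problem is in NEXP.

Replacing $Y$ by $1-Y$ preserves every $\tau_S$, so we may assume $\mu<1/2$. Take $\mathbf t$, $\varepsilon$, and $N$ from Lemma 6. Since $\mu_0\le2^{-4h/5}$, a large enough constant $h_0$ ensures $\mu_0\le\mu$. Put $\lambda=(1-2\mu)/(1-2\mu_0)\in[1-2\mu,1]$. Add a treatment $Z$, and define a table $\mathbf t'$ with mean $\mu$ and indices

$$
t'_S=\lambda t_S\quad(Z\notin S),\qquad t'_Z=\frac{1-\lambda}4,\qquad t'_{kZ}=t'_k+t'_Z.
$$

If $\mathbf t$ has a model, use that model with probability $\lambda$, and put $Y:=Z$ otherwise. The result satisfies $\mathbf t'$.

Conversely, suppose that a model is within $\varepsilon'=(1-2\mu)\varepsilon/(485N)$ of $\mathbf t'$. For each of its functions $f$, let

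$$
g(\omega)=f(\omega,1)-f(\omega,0),\qquad \eta_f=\sum_{k\ne Z}\big(\tau_k(f)+\tau_Z(f)-\tau_{kZ}(f)\big).
$$

Then $\mathbb E\,\eta_f\le3N\varepsilon'$, and (2) gives

$$
\operatorname{Var}g=4\sum_{T\ni Z,\ |T|\ge2}\hat f(T)^2\le4\eta_f.
$$

By Chebyshev's inequality, $g$ equals an integer nearest to its mean on all but a $16\eta_f$ fraction of the points. According as this integer is $0$, $1$, or $-1$, replace $f$ by $f(\omega,0)$, $Z$, or $1-Z$. This changes each statistic of $f$ by at most $32\eta_f$. The new model is therefore within $\varepsilon''=97N\varepsilon'$ of $\mathbf t'$.

Let $\lambda'$ be the probability of the first case. The new model has $\tau_Z=(1-\lambda')/4$, so $|\lambda-\lambda'|\le4\varepsilon''<\lambda$. Condition on the first case, and let $\mu^*,\tau^*_S$ be the resulting statistics on the original treatments. They satisfy

$$
|\lambda'\tau^*_S-\lambda t_S|\le\varepsilon'',\qquad \big|\lambda'(\mu^*-\tfrac12)-\lambda(\mu_0-\tfrac12)\big|\le\varepsilon''.
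$$

Hence they are within $5\varepsilon''/\lambda\le\varepsilon$ of $\mathbf t$, and the instance is a yes-instance.

Finally, add polynomially many treatments without effect, until the total number $N'$ satisfies $(N')^{-c}\le\varepsilon'$. The index of a set is that of its intersection with the old treatments, and is $0$ if this intersection is empty. Satisfiability is preserved. A model that approximates the padded table also approximates $\mathbf t'$, once the added treatments are made uniform exogenous variables. ∎

**Corollary 8.**

*(a) Given a graph $\Gamma$ on $[N]$ and an integer $k$ in binary, deciding whether there is a $\Gamma$-free set of size at least $k$ is NEXP-complete.*

*(b) Deciding whether a rational linear inequality in $\mu,\tau_i,\tau_{ij}$ holds for all Boolean functions, or equivalently for all models, is coNEXP-complete.*

*(c) For every sound proof system with polynomial-time checkable proofs, there are $a>0$ and infinitely many valid inequalities of this kind that have no proof shorter than $2^{s^a}$, where $s$ is the length of the inequality.*

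*Proof.* The upper bounds follow by guessing a truth table. For hardness in (a), take $k=\mu_02^N$ and use (4) and Lemma 5. For (b), inequality (8) is linear in the table by (3). It is valid for no-instances, and the set (4) violates it for yes-instances.

If (c) failed, then (b) would give $\mathsf{coNEXP}\subseteq\mathsf{NTIME}(2^{O(n)})$. Then $\mathsf{NEXP}=\mathsf{coNEXP}\subseteq\mathsf{NTIME}(2^{O(n)})$, contradicting the nondeterministic time hierarchy theorem. ∎

## 4 The Complexity of Satisfiability for First-Order or Unbiased Tables

In the remaining cases of Table 1, parities and constants already realize everything that can be realized.

**Proposition 9.**

*(a) Values $\mu,\tau_1,\dots,\tau_N$ are satisfiable if and only if $0\le\tau_i\le\frac12\min(\mu,1-\mu)$ for all $i$.*

*(b) Suppose that the mean is $1/2$ or is not prescribed. A list of values $\tau_S$, for sets $S$ of any size, is satisfiable if and only if some random set $T\subseteq[N]$ has $\Pr[T\cap S\ne\emptyset]=4\tau_S$ for all listed $S$. Deciding this is in NP.*

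*Proof.* We start with (b). Given a model, draw $f$, put $F=1-2f$, and draw $T$ with probability $\hat F(T)^2$. By (2), this random set is as required. Conversely, given $T$, let $f$ be the parity of the treatments in $T$ and one uniform exogenous bit. This model has mean $1/2$ and $\tau_S=\frac14\Pr[T\cap S\ne\emptyset]$. A basic feasible solution of the linear system for the law of $T$ has polynomial support and bit length, so it is an NP certificate.

For (a), put $\nu=\min(\mu,1-\mu)$. Resampling a treatment changes it with probability $1/2$, so $\tau_i\le\nu/2$. The converse is trivial for $\nu=0$. Otherwise, with probability $2\nu$ use a random parity as above, in which $i\in T$ with probability $2\tau_i/\nu$. With the remaining probability use the constant $0$ if $\mu\le1/2$, and the constant $1$ if not. ∎

For second-order tables, (b) prescribes exactly the numbers $\Pr[i\in T]$ and $\Pr[i,j\in T]$. This is Pitowsky's NP-complete problem, which completes Table 1.

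## 5 Discussion

The counterfactual upper bound of Dörfler et al. cannot be improved for any fragment that can state a table. Negation inside events, several outcomes, worlds that differ on many treatments, and exponential precision are all unnecessary for NEXP-hardness. Their negation-free observational fragment is in NP, and $\mathsf{NP}\ne\mathsf{NEXP}$. So for negation-free events, the increase in complexity from the first to the third layer holds unconditionally.

Two questions remain open. Theorem 7 tolerates error $N^{-c}$ for every $c>0$, but does not cover constant error. It also uses exogenous randomness, both to make all entries predictable and to adjust the mean. Corollary 8 holds for single Boolean functions, but we have not determined the complexity of realizing a complete table by one function.

## A Technical Details and Proofs

We prove Lemma 2 in three steps.

### A.1 Functions with Prescribed Dependencies

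The first step is a gap version of the dependency-quantified formulas of Peterson and Reif (1979). It uses the random self-reduction of Beaver and Feigenbaum (1990).

**Lemma 10.** *From an instance one can compute in polynomial time a circuit $C$, sets $I_a\subseteq[n]$, and an inverse polynomial $\gamma_0\in(0,1)$ with the following property. Call a tuple $g$ of functions $g_a:\mathbb F_2^n\to\mathbb F_2$ admissible if each $g_a$ depends only on the coordinates in $I_a$. For a yes-instance, some admissible $g$ has $C(x,g(x))=1$ for all $x$. For a no-instance, every admissible $g$ has $C(x,g(x))=0$ for at least a $\gamma_0$ fraction of the $x$.*

*Proof.* Let the verifier of Fact 1 use coins $\rho$ and queries $q_1(\rho),\dots,q_J(\rho)$. Choose a field $\mathbb K$ of characteristic two with $\ell+2\le|\mathbb K|=O(\ell)$, and distinct nonzero $t_0,\dots,t_\ell\in\mathbb K$. Identify $\mathbb K^\ell$ additively with $\mathbb F_2^L$. Any functions $G_0,\dots,G_\ell:\mathbb K^\ell\to\mathbb F_2$ define, for each $s\in\mathbb K^\ell$, a proof

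$$
\Pi_s(q)=\sum_j G_j(s+t_j^{-1}q).
$$

Every proof $\Pi$ can be made equal to $\Pi_s$ for all $s$ at once. To see this, let $\tilde\Pi$ be its multilinear extension over $\mathbb K$. Lagrange interpolation gives constants $\lambda_j$ with $\Pi(q)=\sum_j\lambda_j\tilde\Pi(q+t_js)$. Take $G_j(w)=\phi(\lambda_j\tilde\Pi(t_jw))$, where $\phi:\mathbb K\to\mathbb F_2$ is additive and $\phi(1)=1$.

Put $x=(\rho,s)$. The $G_j$ are unknown functions that may depend only on $s$. For each $j$ and each query $q_k$, we give the circuit access to $G_j(s+v)$, where $v=t_j^{-1}q_k(\rho)$. For this pair $(j,k)$ and $i=1,\dots,L$, introduce unknown functions $W_i^0,W_i^1$ that may depend on every coordinate except the bit $s_i$. The circuit puts

$$
W_0=G_j(s),\qquad W_i=W_i^{s_i+v_i},
$$

and checks that $W_i^{s_i}=W_{i-1}$ for all $i$. It answers query $k$ with the sum over $j$ of the values $W_L$. It accepts if all checks pass and the verifier accepts.

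Let $x'$ arise from $x$ by adding $v_i$ to $s_i$. If the checks pass at $x'$, then $W_i(x)=W_{i-1}(x')$. Iterating, we get $W_L(x)=G_j(s+v)$ provided that the checks pass at $L$ points. Each of these points arises from $x$ by adding a function of $\rho$ to $s$, so it is uniform when $x$ is.

For a yes-instance, define $W_i^0$ and $W_i^1$ inductively as the restrictions of $W_{i-1}$ to $s_i=0$ and $s_i=1$. Then $C$ always accepts. For a no-instance, suppose that $C$ rejects a $\zeta$ fraction of the $x$. Then the verifier accepts $\Pi_s$ with probability at least $1-(1+J(\ell+1)L)\zeta$ over $(\rho,s)$. This probability is at most $1/2$, so $\gamma_0=1/(2+2J(\ell+1)L)$ works. ∎

### A.2 Removing the Coordinates

Write $C$ with NAND gates, and let $k$ be the number of its wires, inputs included. Introduce an unknown function $z_a:\mathbb F_2^n\to\mathbb F_3$ for each wire $a$, with $1$ for true and $-1$ for false. We impose two kinds of constraints at every site $x$.

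*Tests* say that an affine form in at most three of the values $z_a(x)$ is nonzero. We require $z_a\ne0$ for every wire and $z_a\ne-1$ for the output wire. For a gate with inputs $a,a'$ and output $a''$, we require

$$
z_a+z_{a''}\ne1,\qquad z_{a'}+z_{a''}\ne1,\qquad z_a+z_{a'}+z_{a''}\ne0.
$$

On values $\pm1$, these three tests define NAND.

*Links* have the form $z_a(x+e_i)=\eta_{ai}z_a(x)$ with $\eta_{ai}=\pm1$. The wire of $g_a$ has a link with sign $1$ for every $i\notin I_a$. The wire of $x_j$ has a link for every $i$, with sign $-1$ exactly when $i=j$. There are no other links.

For a yes-instance, the wire values satisfy all constraints. For a no-instance, suppose that an assignment violates some constraint on a $\zeta$ fraction of the sites. We show that

$$
\zeta\ge\gamma:=\gamma_0/(1+kn). \tag{9}
$$

Suppose that a function is invariant under each $e_i$, $i\in I$, except on a $\zeta$ fraction of the sites. Resampling the coordinates in $I$ one at a time changes its value with probability at most $n\zeta$. Hence some fixing of these coordinates changes the function on at most an $n\zeta$ fraction of the sites.

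Apply this to the wire of each $g_a$, with $I=[n]\setminus I_a$. Apply it also to $(-1)^{x_j}$ times the wire of each $x_j$, with $I=[n]$. Outside a $(1+kn)\zeta$ fraction of the sites, all tests hold and all input wires agree with their corrected versions. If no such site exists, (9) is immediate.

Otherwise, the corrected coordinate wires are nonzero and encode $x+\xi$ for a fixed $\xi$. The other corrected inputs encode an admissible $g$, after replacing any value $0$ by $1$. At the sites in question, $C(x+\xi,g(x))=1$. Translates of admissible tuples are admissible, so Lemma 10 gives (9).

### A.3 Proof of Lemma 2

**The labeling problem.** At each site, replace $z_a$ by three *shares* $z_a^j\in\mathbb F_3$, indexed by $j\in\mathbb Z_3$, whose sum represents $z_a$. Consider a test $\psi(z)\ne0$, where $\psi=\psi_0+c$ with $\psi_0$ linear. Give it its own signs $s_1,s_2,s_3\in\{\pm1\}$ and its own variables $y_{l,j},\nu_{l,j}\in\mathbb F_3$. For each $j\in\mathbb Z_3$, impose

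$$
\begin{aligned}
y_{0,j}&=\psi_0(z^j)+c\cdot\mathbf 1[j=0],\\
y_{l,j}&=s_l\,y_{l-1,j}+\nu_{l,j}-\nu_{l,j-1}\qquad(l=1,2,3),\\
y_{3,j}&=\mathbf 1[j=0].
\end{aligned}\tag{10}
$$

Summing over $j$ gives $s_1s_2s_3\,\psi(z)=1$, so (10) implies the test. Conversely, if the test holds, then (10) has exactly $4\cdot3^7$ solutions, whatever the shares are. Indeed, choose signs with the correct product and choose $\nu_{1,\cdot},\nu_{2,\cdot}$ freely. Then $\nu_{3,\cdot}$ exists and is unique up to an additive constant.

Create one cell for each share, whose letters are its three values. Create one cell for each equation in (10), whose letters are the satisfying assignments to its variables. Two letters are in $K_0$-conflict if they disagree on a variable. For each link $(a,i)$ and each $j$, letters $\alpha,\beta$ of the cell of $z_a^j$ are in $K_i$-conflict if $\beta\ne\eta_{ai}\alpha$.

If a labeling is correct at $x$, then the sums of the shares satisfy all tests and links at $x$. Assigning arbitrary values at unlabeled sites, we obtain part 2 from (9).

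**The random labeling.** Let $\Lambda$ be the vector space of all assignments that satisfy every link at every site. For a yes-instance, fix $z\in\Lambda$ that also passes all tests. Choose $(z^0,z^1,z^2)\in\Lambda^3$ uniformly subject to $z^0+z^1+z^2=z$. Then choose a uniform solution of (10) independently for each test and site. The resulting labeling is correct everywhere.

It remains to compute, without knowing $z$, the joint law of one cell at $x$ and one cell at $x+d$. These two cells involve at most six wires and at most two copies of (10). Retain only these copies, and the shares of these wires at the two sites.

Let $\Lambda'$ be the corresponding projection of $\Lambda$. If wire $a$ is linked in every direction of $\operatorname{supp}d$, then $\Lambda'$ requires

$$
z_a(x+d)=z_a(x)\prod_{i\in\operatorname{supp}d}\eta_{ai}.
$$

There are no other conditions, because a wire can be chosen freely on different cosets of the span of its linked directions. So $\Lambda'$ is known and does not depend on $x$.

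Call $z'\in\Lambda'$ *locally valid* if it passes the tests of the retained copies. Let $\Omega(z')$ be the set of all triples in $(\Lambda')^3$ with sum $z'$, together with solutions of the retained copies of (10). The random labeling induces the uniform distribution on $\Omega(z')$, where $z'$ is the projection of $z$.

**The law of the two cells is the same for all locally valid $z'$.** The shares and $y$-variables in one cell all have the same index $j$. Its sign and $\nu$-variables, if any, have the same index $l$. Choose $j^*\in\mathbb Z_3$ and $l^*\in\{1,2,3\}$ that occur in this way in neither cell.

For locally valid $z',z''$, define a map $\Omega(z')\to\Omega(z'')$ as follows. Add $z''-z'$ to the share $z^{j^*}$. A retained copy of (10) with $\psi(z'')=\psi(z')$ needs no change. In any other copy we have $\psi(z'')=-\psi(z')$, and we proceed in three steps.

1. Recompute $y_{l,j^*}$ for $l<l^*$ from (10). This negates $\sum_jy_{l^*-1,j}$.
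2. Negate $s_{l^*}$. The sum of the three equations with index $l^*$ now holds again.
3. Keep $\nu_{l^*,0}$, and solve these three equations uniquely for $\nu_{l^*,1}$ and $\nu_{l^*,2}$.

Exchanging $z'$ and $z''$ gives the inverse map, so this is a bijection. It changes no variable of the two cells, which proves the claim.

We can therefore compute $\theta_d(\alpha,\beta)$ by finding any locally valid $z'$ and enumerating $\Omega(z')$. Both searches have constant size, and the denominator divides $|\Omega(z')|$. If there is no locally valid $z'$, the instance is a no-instance and we put $\theta_d(\alpha,\beta)=0$. This proves part 1. ∎
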